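# Order-Optimal Fixed-Parameter Approximation for Multi-Antennae Largest Weight Data Retrieval with Arbitrary Switching Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** A client of a wireless broadcast system listens to $m$ channels through $\delta\le m$ antennae, and an antenna receives nothing while it changes channel. The $\delta$-antennae largest weight data retrieval ($\delta$ALWDR) problem asks for the heaviest set of items that can be downloaded in $T$ time slots. Constant factors are known when every switch takes one slot. This paper allows arbitrary switching times, which may depend on both channels and on the slot.

Let $\kappa=2m/\delta$. We give a deterministic factor-$O(\log\kappa)$ algorithm with runtime $2^{O(\log^{10}\kappa)}(mT)^{O(1)}$. We then prove that, for every fixed $m$ and $\delta$ with $m\ge3\delta$, approximation within some factor $\Omega(\log\kappa)$ is NP-hard. Hence, unless P = NP, the best polynomial-time factor for all such $m$ and $\delta$ is $\Theta(\log\kappa)$, however long the broadcast is.

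We also obtain factor $O(\log^2\kappa)$ in time $2^{O(\log^2\kappa)}(mT)^{O(1)}$. Together with a recent algorithm for submodular orienteering, this gives factor $O(\log^2\kappa)$ in polynomial time when $m$ and $\delta$ are part of the input. The two fixed-parameter algorithms extend to choosing $\delta$ paths in any DAG of width $m$, for any monotone submodular objective with polynomially bounded integer values.

## I. Introductions

In wireless data broadcast, a base station sends public data on several parallel channels, and each client decides where to tune its antennae in every time slot. If retuning were instantaneous, the best decision would be a bipartite matching between items and listening opportunities. The difficulty of data retrieval therefore comes from the time lost in switching.

Guo, Shen and Zhu [1] treat the case in which every switch takes one slot. Their method vacates an occasional slot, which divides the broadcast into short segments that can be scheduled separately. A receiver may, however, move quickly between neighboring frequencies and slowly between distant bands. A gap long enough for the slowest switch must then be rare, and a segment between two gaps can contain any number of fast switches.

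This raises three questions. Does a constant factor survive? If not, must the factor deteriorate as the broadcast gets longer? How much do additional antennae help? This paper answers all three.

### A. Problem Statement

There are $m$ channels, $T$ time slots and $n$ items with nonnegative weights. A **cell** is a pair $(c,i)$ of a channel and a slot. Each cell carries at most one item, and an item may occur in many cells.

An antenna may start on any channel. If it listens to $c$ in slot $i$, it can stay on $c$, or it can resume listening on $c'\ne c$ in slot $i+1+\tau(c,c',i)$. The **switching times** $\tau(c,c',i)\in\{0,1,2,\dots\}\cup\{\infty\}$ are part of the input. We assume neither symmetry nor the triangle inequality. The problem $\delta$ALWDR is to schedule $\delta\le m$ antennae so that the distinct items received have maximum total weight. The model of [1] is the case $\tau\equiv1$.

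An algorithm has **factor** $\rho$ if it obtains at least $1/\rho$ of the optimum weight $OPT$. Logarithms have base 2 unless indicated, and $\kappa=2m/\delta$. We use the following standard reduction, which is proved in the appendix.

**Proposition 1.** *At the cost of a factor 2, the weights may be assumed to be integers with total at most $2(mT)^2$.*

### B. Related Works

For $\tau\equiv1$ and one antenna, Lu, Shi, Wu and Fu obtain a $1/2$ fraction of the optimum by matching [2], and later a $1-1/e-\epsilon$ fraction [3]. The latter guarantee is given for general $\delta$ in [1], through a reduction to paths in a DAG. For arbitrary switching times, we know of no published bound independent of $T$ that improves on the trivial factor $m/\delta$, obtained by parking the antennae on random channels.

With one antenna, the problem is a case of submodular orienteering on a DAG with $N=\Theta(mT)$ vertices. The recursive greedy algorithm of Chekuri and Pál [4] has factor $O(\log N)$, and a variant has factor $O(\log N/\log\log N)$, both in quasi-polynomial time. In polynomial time, the factor was recently lowered to $O(N^\epsilon)$ [5], to $2^{O(\sqrt{\log N\log\log N})}$ [6], and to $O(\log N)$ [7]. Some of these bounds can be expressed through the size of an optimal path. All of them grow with $T$, even when $m$ is fixed.

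Super-constant hardness is known for submodular orienteering [4], through the recursive composition of Halperin and Krauthgamer [8], and for orienteering with time windows [9]. Our reduction is also a recursive composition. It iterates the 3-dimensional matching reduction of [1] with a fixed number of channels.

Several other ingredients have earlier sources:

- The acceptance rule of Algorithm 1 adapts the primal-dual method of Levin and Wajc [10] and of Chekuri and Quanrud [11].
- Lemma 2 uses the record count behind randomized search trees [12] and least-element lists [13]. The latter also appear in [6].
- Rerouting a path through a random pivot is familiar from reachability algorithms [14].
- Guessing a value and searching for the earliest time that attains it comes from [4].
- Our windows use multi-scale shifting [15], with Chan's small family of shifts [16].

### C. Our Technique and Main Results

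The main results, all for arbitrary switching times, are as follows.

| Factor | Runtime or hardness | Statement |
|---|---|---|
| $O(\log\kappa)$ | $2^{O(\log^{10}\kappa)}(mT)^{O(1)}$ | Theorem 11 |
| $O(\log^2\kappa)$ | $2^{O(\log^2\kappa)}(mT)^{O(1)}$ | Theorem 6 |
| $O(\log^2\kappa)$ | polynomial for all $m,\delta$, using [7] | Corollary 7 |
| below $1+\gamma\lfloor\log_3(m/\delta)\rfloor$, for an absolute $\gamma>0$ | NP-hard for every fixed $m\ge3\delta$ | Theorem 13 |

We separate subproblems by **hub channels** instead of vacant slots. Since an antenna can wait on a channel, excursions from that channel can be combined freely if they do not overlap in time. After losing half its value, a schedule on $k$ channels decomposes into $O(\log k)$ nested layers of such excursions.

A primal-dual sweep handles one layer and leads to factor $O(\log^2k)$. The same sweep, run with $\delta$ hubs, reduces the whole problem to $k=O(m/\delta)$. The main work is to make each layer increase the factor by only an additive constant. For this we use the dual solution of the sweep as a new time axis, and optimize again over nested windows of that axis.

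Section II gives the DAG and the decomposition. Sections III and IV give the two algorithms. Section V proves the lower bound, and Section VI concludes.

## II. DAG and Hub Decomposition for $\delta$ALWDR

### A. Construction of the Auxiliary DAG

As in [1], each cell $e$ becomes an edge from a tail $e^-$ to a head $e^+$. We join $(c,i)^+$ to $(c,i+1)^-$ and to every $(c',i+1+\tau(c,c',i))^-$, whenever these cells exist. A source $s$ is joined to every $(c,1)^-$, and every $(c,T)^+$ is joined to a sink $t$. The DAG has $N=2mT+2$ vertices.

Write $u\preceq v$ if $u$ reaches $v$, and $u\prec v$ if also $u\ne v$. The vertices of each channel are totally ordered. The **interval** $[u,v]$ is $\{x:u\preceq x\preceq v\}$. A **$u$–$v$ route** is any set of cells lying on one $u$–$v$ path. Let $f(S)$ be the weight of the items carried by a set $S$ of cells. Then $\delta$ALWDR asks for $\delta$ routes from $s$ to $t$ whose union maximizes $f$.

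Call a set function an **objective** if it is integer-valued, monotone, submodular and zero on $\emptyset$. By Proposition 1, we may take $f$ to be an objective bounded by $F_0=N^2$. Put $f(S|X)=f(S\cup X)-f(X)$. We use two standard facts.

- **(S1)** The function $f(\cdot|X)$ is subadditive and does not increase when $X$ grows. It is an objective, and so is its minimum with a nonnegative integer.
- **(S2)** Given sets $A_1,\dots,A_p$, let $a_i=f(A_i|A_1\cup\dots\cup A_{i-1})$. The union of any subcollection has value at least the sum of its $a_i$. Equality holds for the whole collection.

### B. Routes of Small Depth

Let $\mathcal O_0$ be the family of routes with at most one cell. A route belongs to $\mathcal O_{h+1}$ if it can be cut into consecutive nonempty parts $O_1,\dots,O_p\in\mathcal O_h$, with $p\ge0$, such that a single channel has a vertex between $O_i$ and $O_{i+1}$ for every $i<p$. Here $z$ is between the two parts if $e^+\preceq z\preceq e'^-$, where $e$ is the last cell of $O_i$ and $e'$ is the first cell of $O_{i+1}$. We call that channel the **hub**. Note that $\mathcal O_h\subseteq\mathcal O_{h+1}$.

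**Lemma 2.** *Let $O$ be a route on at most $k$ channels, and let $h=\lfloor4H_k\rfloor$, where $H_k=\sum_{i\le k}1/i$. For every objective $f$, some subset $O'\subseteq O$ satisfies $O'\in\mathcal O_h$ and $f(O')\ge f(O)/2$.*

*Proof.* Order the channels uniformly at random. In round 1, take the first channel that occurs in $O$ and remove its cells. This cuts the rest of $O$ into stretches. In every later round, do the same separately in each remaining stretch.

Let $O'$ be the set of cells removed in the first $h$ rounds. Then $O'\in\mathcal O_h$, by induction on $h$. Indeed, the channel of round 1 is the hub. The parts are its cells, taken singly, and the nonempty intersections of $O'$ with the stretches.

Fix $e\in O$. List the channels in order of first appearance when $O$ is read leftwards from $e$, starting with $e$ itself. Make a second list by reading rightwards. A channel used on a stretch containing $e$ precedes every other channel of that stretch in the random order. So in one of the two lists it precedes all earlier entries. The $i$th entry of a list has this property with probability $1/i$.

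No channel is used twice on stretches containing $e$, so the expected round in which $e$ is removed is at most $2H_k$. Markov's inequality gives $\Pr[e\notin O']\le2H_k/(h+1)\le1/2$. Applying (S2) to the single cells of $O$ gives $\mathbb E f(O')\ge f(O)/2$. ∎

### C. Solvers, Probes and Searches

Let $\mathcal O$ be a family of routes and $\rho\ge1$ an integer. A **$\rho$-solver for $\mathcal O$** receives vertices $u\prec v$, an objective $f$ and an integer upper bound $F\ge1$ on $f$. It returns a $u$–$v$ route $S$ such that $f(O)\le\rho f(S)$ for every $u$–$v$ route $O\in\mathcal O$. We call $F$ the **size** of the call. Choosing the best single cell is a 1-solver for $\mathcal O_0$.

For $\ell\ge0$, the procedure $\mathrm{Probe}(x,y,X,\ell)$ calls the solver on $x,y$ with objective $\min\{f(\cdot|X),F'\}$ and size $F'=\min\{F,\rho(\lfloor\ell\rfloor+1)\}$. Its output $S$ satisfies

$$f(S|X)>\ell,\quad\text{or}\quad f(O|X)\le\rho f(S|X)\ \text{ for all $x$–$y$ routes }O\in\mathcal O. \tag{1}$$

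Indeed, if $f(S|X)\le\ell$, then $\min\{f(O|X),\rho(\lfloor\ell\rfloor+1)\}\le\rho f(S|X)\le\rho\lfloor\ell\rfloor$. The minimum is therefore $f(O|X)$.

To **search** a list $y_1\prec\dots\prec y_r$ with a test means the following. If the list is empty or the test fails at $y_r$, return nothing. Otherwise use bisection to return a successful $y_i$ such that $i=1$ or the test fails at $y_{i-1}$. This takes $O(\log N)$ tests. Even if the test is not monotone, the search has the following property.

> **(B)** For every $y$ in the list, the search returns a vertex $\preceq y$, or the test fails at some listed vertex $\succeq y$.

We measure runtime by the total size of the calls. Every size is at most $F_0$, and every objective that arises is a truncated marginal of the original one. Put $L=\log(NF_0)$, and let "poly" denote a polynomial in $N$ and $F_0$ of absolute degree. For integers $a\ge1$, we will use

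$$L^a\le a!\,\exp(L)\le a^a(NF_0)^2. \tag{2}$$

## III. A Factor-$O(\log^2\kappa)$ Approximation Algorithm for $\delta$ALWDR

### A. The Sweep over Hub Channels

Fix $u\prec v$, a nonempty set $Q$ of channels and $\beta\in(0,1]$. For $c\in Q$, the **hub chain** $C_c$ consists of $u$, the vertices of $c$ strictly between $u$ and $v$, and $v$. The members of these chains are the **hub vertices**.

Let $K=2+\lceil4/\beta\rceil$. A pair of integers $0\le a\le b$ is **standard** if, for some $j\ge0$ with $2^j\le F$, both are multiples of $2^j$ and $b-a\le K2^j$. Any integers $0\le a'\le b'\le F$ admit a standard pair with

$$a\le a'\le b'\le b,\qquad b-a\le(1+\beta)(b'-a'). \tag{3}$$

To see this, take the least $j\ge0$ with $b'-a'\le(K-2)2^j$, and round outwards to multiples of $2^j$. If $j=0$, nothing changes. Otherwise the difference grows by less than $2^{j+1}\le\beta(b'-a')$.

**Algorithm 1: Sweep.**

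**Input:** $u,v,Q,\beta$, an objective $f\le F$, and a $\rho$-solver for $\mathcal O$.

**Output:** A set $Z$ of cells, and a level $\varphi(y)$ and a $u$–$y$ route $A_y$ for each hub vertex $y$.

Set $Z:=\emptyset$. Process the hub vertices $y$ in topological order as follows.

1. If $y=u$, set $\varphi(y):=0$ and $A_y:=\emptyset$. Otherwise copy $\varphi(x)$ and $A_x$ from a hub vertex $x\prec y$ of largest level.
2. For each offer $(x,a,b,S,g)$ addressed to $y$: if $\varphi(y)\le b$, accept it by setting $\varphi(y):=a+g$, $A_y:=A_x\cup S$ and $Z:=Z\cup S$.
3. If $y\ne v$, consider each standard pair $(a,b)$ for which $y$ is the first vertex of its chain with level at least $a$. For each such pair and each $c\in Q$:
   - Put $\ell=(1+\beta)(b-a)$.
   - Search the vertices $y'\succ y$ of $C_c$. The test computes $S=\mathrm{Probe}(y,y',Z,\ell)$ and $g=f(S|Z)$, and succeeds if $g>\ell$.
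   - If the search returns $y'$, address the corresponding offer $(y,a,b,S,g)$ to $y'$.

**Lemma 3.** *The levels are nondecreasing along $\prec$, and at termination:*

*(a) $f(A_y)\ge\varphi(y)$ for every hub vertex $y$.*

*(b) $f(Z)\le(1+1/\beta)|Q|\,\varphi(v)$.*

*(c) For hub vertices $x\prec y$, every $x$–$y$ route $O\in\mathcal O$ satisfies*
$$f(O|Z)\le(1+\beta)^2\rho\,(\varphi(y)-\varphi(x)).$$

*The solver calls have total size $O(|Q|^2\rho\beta^{-2}L^2F)$.*

*Proof.* An accepted offer raises the level by at least $a+g-b>\beta g/(1+\beta)$. Together with Step 1, this gives monotonicity.

For (a), when $x$ makes an offer we have $A_x\subseteq Z$ and, inductively, $f(A_x)\ge\varphi(x)\ge a$. Thus $f(A_x\cup S)\ge a+g$ by (S1). In particular, all levels are at most $F$.

For (b), an acceptance increases $f(Z)$ by at most $g$, which is at most $1+1/\beta$ times the rise in level. By Step 1, the rises along any one chain sum to at most $\varphi(v)$.

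For (c), choose $(a,b)$ by applying (3) to $\varphi(x)\le\varphi(y)$. On a chain containing $x$, let $x'\preceq x$ be the first vertex of level at least $a$. Then $x'$ ran a search for $(a,b)$ on a list containing $y$.

A vertex that receives the resulting offer ends with level above $b$, whether it accepts or not. Since $\varphi(y)\le b$, the search did not return a vertex $\preceq y$. By (B), the test fails at some $y'\succeq y$. As $O$ is an $x'$–$y'$ route, (1) and (S1) give $f(O|Z)\le\rho(1+\beta)(b-a)$. Now apply (3).

For the total size, there are $O(L)$ values of $j$. Each gives $O(KF/2^j)$ standard pairs with $a\le F$. Each pair causes at most $|Q|^2$ searches, and each search makes $O(L)$ calls of size $O(\rho K2^j)$. ∎

### B. The Algorithm for One Antenna

An interval is **$k$-narrow** if it meets at most $k$ channels.

**Lemma 4.** *For $k\ge2$, there is an $O(\log^2k)$-solver for all routes on $k$-narrow intervals, with runtime $2^{O(\log^2k)}\,\mathrm{poly}$.*

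*Proof.* Let $h=\lfloor4H_k\rfloor$ and $\beta=1/h$. Given a $\rho_i$-solver for $\mathcal O_i$, run Sweep with $Q=\{c\}$ for every channel $c$ meeting $[u,v]$, and return the best $A_v$.

Consider a $u$–$v$ route $O\in\mathcal O_{i+1}$ and the run for its hub. If $O$ has at most one part, any run will do. The parts of $O$ lie between successive members of a sequence $u=z_0\prec\dots\prec z_p=v$ on the hub chain. Lemma 3 gives

$$f(O)\le f(Z)+f(O|Z)\le\big(1+1/\beta+(1+\beta)^2\rho_i\big)f(A_v).$$

We can therefore take $\rho_{i+1}=\lceil(1+1/h)^2\rho_i\rceil+h+1$. Starting from $\rho_0=1$, this gives $\rho_h\le8(h+1)^2$. By Lemma 2, the solver for $\mathcal O_h$ is a $2\rho_h$-solver for all routes.

Subintervals of a $k$-narrow interval are $k$-narrow. Each layer thus multiplies the total size by $O(kh^4L^2)$, and every call does polynomial work of its own. By (2), the runtime is $2^{O(h^2)}\,\mathrm{poly}$. ∎

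### C. Extension to $\delta$ Antennae

Let $k=\lceil8m/\delta\rceil$. A nonempty route is **narrow** if the interval from the tail of its first cell to the head of its last cell is $k$-narrow. Suppose we have a $\rho$-solver for all routes on $k$-narrow intervals. Running it on every $k$-narrow subinterval gives a $\rho$-solver for narrow routes on any interval.

Number the channels $0,\dots,m-1$, and choose a prime $p\in[m,2m]$. Let $\mathcal Q$ consist of the sets

$$\{c:(\alpha c+\alpha')\bmod p<\delta\},\qquad1\le\alpha<p,\quad0\le\alpha'<p,$$

counted with multiplicity. Each has at most $\delta$ channels. A random member contains a given channel with probability $\delta/p$, and two given channels with probability at most $(\delta/p)^2$. The size of its intersection with any $k$ channels has mean $\mu=k\delta/p\ge4$ and variance at most $\mu$. By Chebyshev's inequality, the intersection is empty with probability at most $1/4$. We replace any empty member of $\mathcal Q$ by $\{0\}$.

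**Algorithm 2: Scheduling $\delta$ antennae.**

**Input:** An instance of $\delta$ALWDR and a $\rho$-solver for narrow routes.

**Output:** One route for each antenna.

Set $X:=\emptyset$, and repeat the following $\delta$ times.

1. For every $Q\in\mathcal Q$, run Sweep from $s$ to $t$ with objective $f(\cdot|X)$ and $\beta=1$.
2. Give the route $A_t$ of largest value $f(A_t|X)$ to the next antenna, and add it to $X$.

**Lemma 5.** *Algorithm 2 has factor $24\rho+5$ and makes polynomially many solver calls.*

*Proof.* Let $O$ be the union of $\delta$ optimal routes, which we may take to be disjoint. Cut each route greedily, from the left, into maximal narrow stretches $P_1,\dots,P_r$. This is possible because a single cell is narrow.

For $1\le j<r$, consider the interval from the tail of the first cell of $P_j$ to the head of the first cell of $P_{j+1}$. It meets more than $k$ channels. If one of them is in $Q$, let $z_j$ be a vertex of that channel in the interval. Put $z_j=s$ for $j\le0$, and $z_j=t$ for $j\ge r$. Whenever both are defined, $z_j\preceq z_{j'}$ for $j'\ge j+2$.

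Keep $P_j$ if both $z_{j-2}$ and $z_{j+1}$ are defined. It is then a $z_{j-2}$–$z_{j+1}$ route. For random $Q$, each stretch is kept with probability at least $1/2$. By (S2), in each iteration there is a $Q$ for which the union $O'$ of all kept stretches has $f(O'|X)\ge f(O|X)/2$.

Consider the run for this $Q$. For one optimal route and one residue of $j$ modulo 3, the differences $\varphi(z_{j+1})-\varphi(z_{j-2})$ of the kept stretches sum to at most $\varphi(t)$. Lemma 3 therefore gives

$$f(O'|X)\le2\delta\varphi(t)+3\delta\cdot4\rho\,\varphi(t).$$

So the iteration gains at least $f(O|X)/((24\rho+4)\delta)$. If $V$ is the final value, then $f(O|X)\ge OPT-V$ throughout. Summing over the iterations gives $(24\rho+4)V\ge OPT-V$.

There are $O(\delta m^2)$ sweeps, and each makes polynomially many calls. ∎

Proposition 1 and Lemmas 4 and 5 give our first result.

**Theorem 6.** *With arbitrary switching times, $\delta$ALWDR has a deterministic factor-$O(\log^2\kappa)$ algorithm with runtime $2^{O(\log^2\kappa)}(mT)^{O(1)}$.*

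The next corollary, and nothing else in this paper, uses the following special case of the directed submodular orienteering algorithm of [7]. *Given an $N$-vertex DAG with terminals $s,t$, and a coverage function on its vertices with integer weights of total $N^{O(1)}$, one can find an $s$–$t$ path within factor $O(\log N)$ of the best in polynomial time.*

**Corollary 7.** *With arbitrary switching times, $\delta$ALWDR has a polynomial-time factor-$O(\log^2\kappa)$ algorithm, with $m$ and $\delta$ part of the input.*

*Proof.* If $\log^2\kappa\le\log N$, the algorithm of Theorem 6 takes polynomial time. Otherwise, place each cell's item on its head and apply [7] $\delta$ times, each time to the items not yet received. With $O$ and $X$ as in Lemma 5, some optimal route has marginal value at least $f(O|X)/\delta$. The final summation in that proof then gives factor $O(\log N)=O(\log^2\kappa)$. ∎

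## IV. An Improved Approximation Algorithm with Factor $O(\log\kappa)$

In Lemma 4, a layer adds about $2\beta\rho+1/\beta$ to the factor, which is $\Omega(\sqrt\rho)$ for every $\beta$. This section reduces the addition to a constant.

### A. Construction of the Window Trees

Fix a $\rho$-solver for $\mathcal O$ and a completed run of Sweep with one hub chain $C$ and $\beta=1$. For $x\preceq y$ in $C$, put $|x,y|=\varphi(y)-\varphi(x)$.

A **piece** $I$ consists of two ends $x\prec y$ in $C$ and an $x$–$y$ route $O_I\in\mathcal O$. Its length is $|I|=|x,y|$. A **family** $\mathcal I$ is a set of non-overlapping pieces: of any two, one ends no later than the other starts. Write $O(\mathcal I)$ for the union of their routes and $\|\mathcal I\|$ for their total length. Lemma 3(c) gives

$$f(O(\mathcal I)|Y)\le4\rho\|\mathcal I\|\qquad\text{for all }Y\supseteq Z. \tag{4}$$

Thus we can afford to lose pieces making up an $O(1/\rho)$ fraction of the total length. Set

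$$J=\lceil\log\rho\rceil,\qquad R=8(J+1),\qquad B=2^R\le(4\rho)^8,\qquad M=2\rho+1.$$

For $x\prec y$ in $C$, let $\Lambda$ be the least power of two greater than $|x,y|$. Each choice of $\theta\in\{0,\dots,R-1\}$ and $\sigma\in\{i\Lambda/M:0\le i<M\}$ defines a **window tree**, as follows.

- The **scales** are 1 and the powers $2^i\le\Lambda$ with $i\ge0$ and $i\equiv\theta\pmod R$.
- The root is $\{z\in C:x\preceq z\preceq y\}$.
- The **windows** of scale $\lambda$ are the nonempty classes of the root under $z\mapsto\lfloor(\varphi(z)+\sigma)/\lambda\rfloor$.
- The children of the root are the windows of the largest scale. The children of a window are the windows of the next smaller scale inside it. The windows of scale 1 are the leaves.

Every node is a set of consecutive vertices of $C$ and has at most $B+1$ children. Within a window of scale $\lambda$, levels differ by at most $\lambda-1$.

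### B. The Refinement Algorithm

Algorithms 3 and 4 call each other. They are used for $0\le j\le J$.

**Algorithm 3: $\mathrm{Refine}_j(x,y,Y)$.**

**Input:** Vertices $x\prec y$ of $C$ and a set $Y\supseteq Z$.

**Output:** An $x$–$y$ route.

1. Compute $\mathrm{Probe}(x,y,Y,4|x,y|)$.
2. If $j\ge1$, compute $\mathrm{Fill}_j(\text{root},Y)$ in each of the $RM$ window trees.
3. Among these routes, return one that maximizes $f(\cdot|Y)$.

The procedure Fill first solves the children of a node. It then tries to replace some of their routes by a bounded number of new ones.

Let $\Gamma$ consist of 0 and the numbers $(1+1/\rho)^i\le F$ with $i\ge0$. A **plan** at a node $W$ is a sequence of at most $2B+1$ triples $(W',W'',g)$. Here $W'$ and $W''$ are children of $W$, $W'$ is not after $W''$, and $g\in\Gamma$. For each of its triples, the plan **blocks** all children from $W'$ to $W''$.

To **execute** a plan from a set $Y'$, let $z$ be the first vertex of $W$, and treat the triples in order.

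1. Replace $z$ by the later of $z$ and the first vertex of $W'$.
2. Search the vertices $z'\succ z$ of $C$, up to the last vertex of $W''$. The test is whether $S=\mathrm{Refine}_{j-1}(z,z',Y')$ has $f(S|Y')\ge g$.
3. If nothing is returned, discard the plan. Otherwise add the successful $S$ to the plan's route and to $Y'$, and move $z$ to the returned vertex.

**Algorithm 4: $\mathrm{Fill}_j(W,Y)$.**

**Input:** A node $W$ and a set $Y\supseteq Z$.

**Output:** A route from the first to the last vertex of $W$.

1. If $W$ is a leaf, return $\emptyset$.
2. For the children $W_1,W_2,\dots$ in order, let $Y_i=Y\cup A_1\cup\dots\cup A_{i-1}$. Compute $A_i=\mathrm{Fill}_j(W_i,Y_i)$ and $a_i=f(A_i|Y_i)$. Let $H=\bigcup_iA_i$.
3. Execute every plan $\pi$, including the empty plan, from $Y\cup H$. If $\pi$ is not discarded, let $S_\pi$ be its route and $g_\pi=f(S_\pi|Y\cup H)$. Let $d_\pi$ be the sum of $a_i$ over the children it blocks.
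4. Choose $\pi$ maximizing $(\rho+2)g_\pi-(\rho+3)d_\pi$. Return the union of $S_\pi$ and the routes $A_i$ of the unblocked children.

The output is a route, because the routes found by a plan follow one another and lie within blocked children.

### C. The Ratio Proof

**Lemma 8.** *Let $A=\mathrm{Refine}_j(x,y,Y)$, and let $\mathcal I$ be a family with all ends in $[x,y]$. Then*

$$f(O(\mathcal I)|Y)\le\rho f(A|Y)+E_j\|\mathcal I\|,\qquad E_j=48+4\rho/2^j.$$

*If $\mathcal I$ is a single piece, the inequality holds without its last term.*

For a single piece, the claim follows from (1) and (4), applied to the probe in Step 1. For $j=0$, it follows from (4). We now let $j\ge1$ and assume Lemma 8 for $j-1$.

Fix a window tree. For a piece $I$ of positive length, let $\lambda(I)$ be the largest scale at which its ends lie in different windows. Call $I$ **unlucky** if $\lambda(I)\ge\rho|I|$. Define

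$$\mathrm{cost}(I)=\begin{cases}4\rho|I|&\text{if $I$ is unlucky},\\2E_{j-1}(\lambda(I)-1)&\text{otherwise}.\end{cases}$$

The next lemma has the output $A$ on both sides of its inequality. This stronger form prevents the factor from growing with the height of the tree.

**Lemma 9.** *Let $\mathcal I$ be a family of pieces of positive length with all ends in the node $W$. Then $A=\mathrm{Fill}_j(W,Y)$ satisfies*

$$f(O(\mathcal I)\cup A\,|\,Y)\le(\rho+4)f(A|Y)+\sum_{I\in\mathcal I}\mathrm{cost}(I).$$

*Proof.* We use induction on the height of $W$. At a leaf, both $\mathcal I$ and $A$ are empty.

Otherwise, let $\lambda$ be the scale of the children. A piece with ends in different children has $\lambda(I)=\lambda$. Call such a piece **long** if it is not unlucky. A long piece **touches** the children from the one containing its start to the one containing its end. Divide $O(\mathcal I)$ into three sets:

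- $O^{\rm lost}$ comes from the unlucky pieces with ends in different children.
- $O^{\rm plan}$ comes from the long pieces and the pieces inside touched children.
- $O^{\rm free}$ comes from the pieces inside untouched children.

Let $c^{\rm lost}$ and $c^{\rm free}$ be the total costs of the pieces of the first and third kinds. Let $c^{\rm long}$ be the total cost of the long pieces. By (4),

$$f(O^{\rm lost}|Y)\le c^{\rm lost}. \tag{5}$$

*A plan for $O^{\rm plan}$.* In each touched child that contains pieces, combine those pieces into one group. Such a child contains an end of a long piece, since otherwise its pieces would overlap a long piece. So there are at most twice as many groups as long pieces. Each group has total length at most $\lambda-1$.

A long piece lies before or after all pieces of any given group. We can therefore list the long pieces and groups in order, with routes $O_1,\dots,O_p$ and ends

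$$x_1\prec y_1\preceq x_2\prec y_2\preceq\cdots.$$

Each boundary between children is crossed by at most one piece, so $p\le2B+1$. Put $\epsilon_i=0$ for a long piece and $\epsilon_i=E_{j-1}(\lambda-1)$ for a group. Then $\sum_i\epsilon_i\le c^{\rm long}$.

Define a plan $\pi^*$ whose $i$th triple names the children containing $x_i$ and $y_i$. It blocks exactly the touched children. We choose its targets one at a time, maintaining $z\preceq x_i$ at the start of the $i$th search.

Let $\gamma_i$ be the least value of $f(\mathrm{Refine}_{j-1}(z,z',Y')|Y')$ over the listed vertices $z'\succeq y_i$. Lemma 8 for $j-1$ gives $f(O_i|Y')\le\rho\gamma_i+\epsilon_i$. Since $\gamma_i$ is an integer in $[0,F]$, there is a target $g_i\in\Gamma$ with $g_i\le\gamma_i\le(1+1/\rho)g_i$.

With this target, the test succeeds at every listed $z'\succeq y_i$. By (B), the search returns a vertex $\preceq y_i$, so the invariant continues. The search gains at least $g_i$, and $f(O_i|Y')\le(\rho+1)g_i+\epsilon_i$. Every $Y'$ is contained in $Y\cup H\cup S_{\pi^*}$, and $\sum_ig_i\le g_{\pi^*}$. Hence

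$$f(O^{\rm plan}|Y\cup H)\le g_{\pi^*}+\sum_if(O_i|Y\cup H\cup S_{\pi^*})\le(\rho+2)g_{\pi^*}+c^{\rm long}. \tag{6}$$

*The untouched children.* Let $a=\sum_ia_i$, and let $O^{\rm free}_i$ be the part of $O^{\rm free}$ that comes from $W_i$. By (S1),

$$f(O^{\rm free}\cup H|Y)\le\sum_if(O_i^{\rm free}\cup A_i|Y_i).$$

A touched child contributes exactly $a_i$. For an untouched child, we apply the induction hypothesis. This gives

$$f(O^{\rm free}\cup H|Y)\le(\rho+4)a-(\rho+3)d_{\pi^*}+c^{\rm free}. \tag{7}$$

*Combining the bounds.* Let $\pi$ be the chosen plan, and put $c=c^{\rm lost}+c^{\rm long}+c^{\rm free}$. Since $A\subseteq H\cup S_\pi$, inequalities (5)–(7) and the choice of $\pi$ give

$$\begin{aligned}
f(O(\mathcal I)\cup A|Y)&\le(\rho+4)a+\big[(\rho+2)g_{\pi^*}-(\rho+3)d_{\pi^*}\big]+g_\pi+c\\
&\le(\rho+4)a+(\rho+3)(g_\pi-d_\pi)+c.
\end{aligned}$$

The empty plan has score zero, so $g_\pi\ge d_\pi$. By (S2), $f(A|Y)\ge a-d_\pi+g_\pi$. The last line is therefore at most $(\rho+4)f(A|Y)+c$. ∎

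*Proof of Lemma 8.* By (4), pieces of length zero can be ignored. Choose $\theta$ and $\sigma$ independently and uniformly, and fix a piece $I$.

For a power of two $\lambda\le\Lambda$, the integer $\Lambda/\lambda$ is coprime to $M$. So $\sigma/\lambda$ modulo 1 is uniform on the multiples of $1/M$. If $\lambda$ is a scale, it thus separates the ends of $I$ with probability at most $|I|/\lambda+1/M$.

An unlucky piece is separated at the smallest scale that is at least $\rho|I|$. This has probability at most $2/\rho$, so the unlucky case contributes at most $8|I|$ to the expected cost.

A power of two $\lambda$ with $1<\lambda<\rho|I|$ is a scale with probability at most $1/R$. If it is a scale, it separates the ends with probability at most $\min\{1,2|I|/\lambda\}$. The powers of two up to $|I|$ sum to at most $2|I|$, and at most $J$ powers lie strictly between $|I|$ and $\rho|I|$. The other case therefore contributes at most

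$$2E_{j-1}\cdot\frac{2|I|+2J|I|}{R}=\frac{E_{j-1}}2|I|.$$

Consequently, some tree has total cost at most $(8+E_{j-1}/2)\|\mathcal I\|$.

If $f(A|Y)>4\|\mathcal I\|$, the lemma follows from (4). Otherwise, apply Lemma 9 to the root of that tree. Since $A$ is at least as good as the route found there,

$$f(O(\mathcal I)|Y)\le\rho f(A|Y)+(16+8+E_{j-1}/2)\|\mathcal I\|.$$

The last coefficient equals $E_j$. ∎

### D. The Improved Algorithm for $\delta$ALWDR

**Lemma 10.** *For $k\ge2$, there is an $O(\log k)$-solver for all routes on $k$-narrow intervals, with runtime $2^{O(\log^{10}k)}\,\mathrm{poly}$.*

*Proof.* Suppose we have a $\rho$-solver for $\mathcal O_i$. For every channel $c$ meeting $[u,v]$, run Sweep with $Q=\{c\}$ and $\beta=1$, and then compute $A=\mathrm{Refine}_J(u,v,Z)$. Return the best route $S$ among all the routes $A_v$ and $A$.

Let $O\in\mathcal O_{i+1}$ be a $u$–$v$ route. In the run for its hub, its parts form a family of length at most $\varphi(v)$. Since $E_J\le52$, Lemmas 3 and 8 give

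$$f(O)\le f(Z)+f(O|Z)\le2\varphi(v)+\rho f(A|Z)+52\varphi(v)\le(\rho+54)f(S).$$

After $h=\lfloor4H_k\rfloor$ layers, we have a $(54h+1)$-solver for $\mathcal O_h$. By Lemma 2, it is a $(108h+2)$-solver for all routes.

For the runtime, give a call $\mathrm{Refine}_j(x,y,Y)$ the weight $\ell=|x,y|+1$. Its own probe has size at most $4\rho\ell$. Each of its $RM$ trees has $O(L)$ layers. The nodes of one layer occupy disjoint ranges of integer levels, so their weights, defined in the same way, sum to at most $\ell$.

A node has at most $((B+1)^2|\Gamma|+1)^{2B+1}$ plans, where $|\Gamma|=O(\rho L)$. Each plan makes $O(BL)$ calls to $\mathrm{Refine}_{j-1}$ within that node. Passing from $j$ to $j-1$ therefore multiplies the total weight by at most $(2\rho L)^{O(\rho^8)}$.

The first call has weight at most $F+1$. So one layer of the solver multiplies the total size by at most $k(2\rho L)^{O(\rho^8\log2\rho)}$, and all other work is within a polynomial factor of these bounds. Since $\rho=O(h)$, the runtime is $k^h(hL)^{O(h^9\log h)}\,\mathrm{poly}$. By (2), this is $2^{O(h^{10})}\,\mathrm{poly}$. ∎

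Using this solver in Algorithm 2, and applying Proposition 1 and Lemma 5, proves the main result.

**Theorem 11.** *With arbitrary switching times, $\delta$ALWDR has a deterministic factor-$O(\log\kappa)$ algorithm with runtime $2^{O(\log^{10}\kappa)}(mT)^{O(1)}$.*

The **width** of a DAG is the largest number of pairwise unreachable vertices.

**Corollary 12.** *Let $G$ be an $N$-vertex DAG of width at most $m$, and let $\delta\le m$. Let $f\le F$ be a normalized, integer-valued, monotone submodular function on its vertices, given by a value oracle. Then choosing $\delta$ paths whose union maximizes $f$ admits the factors and runtimes of Theorems 6 and 11, with $NF$ in place of $mT$.*

*Proof.* We may assume $m\le N$. Partition the vertices into at most $m$ chains by Dilworth's theorem, which takes one bipartite matching computation. Split each vertex into an edge, and add a source and a sink. Treat the new edges as cells and the chains as channels. The proofs above used only that each channel is totally ordered and that $f$ is an objective. ∎

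## V. NP-Hardness of Approximating $\delta$ALWDR

This section shows that the factor of Theorem 11 is optimal up to a constant, even when switching time is the distance between two frequencies.

**Theorem 13.** *There is an absolute constant $\gamma>0$ such that, for every fixed $m$ and $\delta$ with $m\ge3\delta$, it is NP-hard to approximate $\delta$ALWDR within any factor smaller than $1+\gamma\lfloor\log_3(m/\delta)\rfloor$. This holds for unit weights and $\tau(c,c',i)=|\nu_c-\nu_{c'}|$, where the integer frequencies $\nu_c$ are part of the input.*

We reduce from 3-dimensional matching (3DM). An instance is a set of triples $\mathcal T\subseteq X\times Y\times Z$, where $X,Y,Z$ now denote disjoint sets of size $q$. Petrank [17] proved the following. *For some $\epsilon_0>0$, even when each element lies in at most three triples, it is NP-hard to distinguish instances with a perfect matching from instances whose matchings all have at most $(1-\epsilon_0)q$ triples.*

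Put $\gamma=\epsilon_0/2$ and $h=\lfloor\log_3(m/\delta)\rfloor$. For each element $e$, give the triples $\theta$ containing it distinct numbers $r(e,\theta)\in\{0,1,2\}$. Write $x(\theta)$ for the $X$-element of $\theta$.

**The items.** Let $U_0$ be a singleton, and let $U_j=(Y\cup Z)\times U_{j-1}^3$. Each word $w\in\mathcal T^j$ covers a set $D(w)\subseteq U_j$. The empty word covers $U_0$, and

$$D(\theta w)=\{(e,g_0,g_1,g_2):e\in\theta\cap(Y\cup Z),\ g_{r(e,\theta)}\in D(w)\}.$$

Two distinct words of equal length **conflict** if, at the first position where they differ, their triples have the same $X$-element.

**Lemma 14.** *If $\mathcal T$ has a perfect matching, a conflict-free set of words covers $U_h$. If all matchings have at most $(1-\epsilon_0)q$ triples, every conflict-free set covers at most a $1/(1+\gamma h)$ fraction of $U_h$.*

*Proof.* If $\mathcal M$ is a perfect matching, then $\mathcal M^j$ is conflict-free and covers $U_j$, by induction on $j$.

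For the second claim, let $p_j$ be the largest fraction of $U_j$ covered by a conflict-free set, and write $p=p_{j-1}$. Take a set attaining $p_j$, and let $\mathcal M$ be the set of its first letters. These triples have distinct $X$-elements, so $|\mathcal M|\le q$. The suffixes following any one first letter are conflict-free.

Suppose $e\in Y\cup Z$ lies in $\mu_e$ triples of $\mathcal M$. These triples use different coordinates of $U_{j-1}^3$. Among the items beginning with $e$, the covered fraction is therefore at most

$$1-(1-p)^{\mu_e}\le\mu_ep-\max\{\mu_e-1,0\}\,p^2.$$

Let $E=\sum_e\max\{\mu_e-1,0\}$. Deleting at most $E$ triples from $\mathcal M$ leaves a matching, so $E\ge|\mathcal M|-(1-\epsilon_0)q$. Averaging over $e$ gives

$$p_j\le\frac{2|\mathcal M|p-Ep^2}{2q}\le\frac{|\mathcal M|(2p-p^2)+(1-\epsilon_0)qp^2}{2q}\le p-\gamma p^2\le\frac p{1+\gamma p}.$$

Since $p_0=1$, induction gives $p_h\le1/(1+\gamma h)$. ∎

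**The broadcast.** Put $L_0=|U_h|$ and $R_0=0$. For $1\le j\le h$, put

$$\Delta_j=L_{j-1}+R_{j-1},\qquad R_j=R_{j-1}+2\Delta_j,\qquad L_j=q(L_{j-1}+R_j).$$

1. A 0-block consists of $L_0$ slots. A $j$-block consists of one $(j-1)$-block for each element of $X$, each followed by $R_j$ vacant slots. The whole broadcast is one $h$-block, so $T=L_h$.
2. The channels are the vectors $(d_h,\dots,d_1)\in\{0,1,2\}^h$. Such a channel has frequency $\sum_jd_j\Delta_j$.
3. For each word $w=\theta_h\cdots\theta_1$, broadcast $D(w)$ in the 0-block with address $x(\theta_h),\dots,x(\theta_1)$. Use the channel with digits $d_j=r(x(\theta_j),\theta_j)$.

Distinct words receive distinct pairs of a block and a channel.

*Proof of Theorem 13.* Consider two words that agree at positions $h,\dots,j+1$ and differ at position $j$.

If they do not conflict, at least $R_j$ vacant slots separate their broadcasts. Their frequencies differ by at most $2\sum_{i\le j}\Delta_i=R_j$. So one antenna can receive every item of a conflict-free set of words.

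If they conflict, they lie in the same $(j-1)$-block, which has $L_{j-1}$ slots. Their frequencies differ by at least $\Delta_j-R_{j-1}=L_{j-1}$. By the triangle inequality, no antenna can receive from both, even through other channels. So the best value for one antenna is exactly the best coverage by a conflict-free set.

Now broadcast $\delta$ copies simultaneously, with disjoint sets of unit-weight items. Shift the frequencies of the $i$th copy by $i(R_h+T)$. This uses $\delta3^h\le m$ channels, and the remaining channels are silent. No antenna can receive from two copies.

By Lemma 14, the optimum is $\delta|U_h|$ in the first case of Petrank's theorem, and at most $\delta|U_h|/(1+\gamma h)$ in the second. Finally, $|U_h|=(2q)^{(3^h-1)/2}$, so the construction takes polynomial time for fixed $m$ and $\delta$. ∎

## VI. Conclusion

With arbitrary switching times, the approximability of $\delta$ALWDR is governed by the number of channels per antenna. For every fixed $m\ge3\delta$, the best polynomial-time factor is $\Theta(\log(m/\delta))$ unless P = NP. A fixed-parameter algorithm attains this factor, and its square is attainable in polynomial time for all $m$ and $\delta$.

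The constants in these algorithms are large, and the results do not improve the $1-1/e-\epsilon$ guarantee for $\tau\equiv1$. We leave open whether factor $O(\log\kappa)$ can be achieved in time polynomial in both $m$ and $T$.

## Appendix

### Proof of Proposition 1

Delete the items that are never broadcast, so that $n\le mT$. Let $w_{\max}$ be the largest remaining weight, which we may assume is positive. Any one item can be received, so $w_{\max}\le OPT$.

Put $\eta=w_{\max}/(2n)$, and replace each weight $w$ by $\lfloor w/\eta\rfloor$. The new weights total at most $2n^2\le2(mT)^2$. The new optimum is at least $OPT/\eta-n\ge OPT/(2\eta)$. A factor-$\rho$ solution for the new weights therefore has original weight at least $OPT/(2\rho)$. ∎
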